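\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\p}{\partial}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\creg}{c_{\rm reg}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\title[Nearest-Neighbor LLE on a Grid]{Spectral Convergence of Nearest-Neighbor Locally Linear Embedding on a Grid}
\author{Claude}
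\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the limit of Locally Linear Embedding when the data are the points of a fine cubic grid in a smooth, positively curved convex body and each point is reconstructed from its nearest neighbors. In every dimension, the rescaled matrix converges spectrally to the Laplacian with the discontinuous oblique boundary condition $\sum_i\sgn(\nu_i)\p_iu=0$, where $\nu$ is the normal. The limit therefore remembers the orientation of the grid. In the plane we also find the embedding that the algorithm returns. It does not come from the limiting eigenfunctions, which are Lipschitz, but from explicit harmonic functions with square-root singularities on the boundary. On the disc these are given by lemniscatic integrals.
\end{abstract}
\maketitle

\section{Introduction}

We identify the limiting eigenvalues, eigenvectors and, in the plane, the output of \textit{Locally Linear Embedding} (LLE) for gridded data with the smallest possible neighborhoods. The algorithm, due to Roweis and Saul \cite{RS}, approximates each of $n$ data points by an affine combination of the other points within distance $\epsilon$. It stores the coefficients in a matrix $W$ and takes the lowest nonconstant eigenvectors of $(I-W)^T(I-W)$ as new coordinates.

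Wu and Wu computed the pointwise asymptotics of $I-W$ on closed manifolds \cite{WW18} and on manifolds with boundary \cite{WW23}. In the latter case they found an operator $D_\epsilon$ that changes type near the boundary. Ting and Jordan \cite{TJ} read off boundary conditions for related algorithms from the pointwise bias. Lyons \cite{Ly} analyzed $D_\epsilon$ on the interval and the disc, showed that $C^2$ regularity acts as a boundary condition by excluding a singular local solution, and compared the resulting eigenvalues numerically with those of $I-W$. These works leave open whether the spectrum of the matrix converges when there is a boundary.

In \cite{Ly} the data lie on a uniform grid and $\epsilon$ is \textit{supercritical}, so that the number of neighbors tends to infinity. A grid, however, has no sampling noise to average out. With only $2d$ neighbors in dimension $d$, the interior rows of $I-W$ already form the usual difference Laplacian, and giving all neighbors equal weight leads to the Neumann condition \cite{BC}. This suggests a question: \textit{what does LLE converge to on a grid if only nearest neighbors are used?}

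Let $M\subset\mathbb{R}^d$, $d\geq2$, be a compact convex body whose boundary is smooth and has positive principal curvatures. The data set $X_h$ is the intersection of $M$ with any translate of $h\mathbb{Z}^d$. We take $h<\epsilon\leq\sqrt2h$, so the neighbors of $x\in X_h$ are those points $x\pm he_i$ that lie in $M$. Let $W$ be the LLE matrix with regularizer $\creg>0$, as recalled in Section \ref{sec:matrix}, and put
\begin{equation}
L_h=2d\,h^{-2}(I-W).
\end{equation}
The choice $\creg=n\epsilon^{d+3}$ of \cite{WW23,Ly} has order $h^3$ and is covered by all of our results.

Write $\nu$ for the outward unit normal, and set
\[
\gamma=(\sgn\nu_1,\dots,\sgn\nu_d),\qquad \Sigma=\{x\in\p M:\nu_1(x)\cdots\nu_d(x)=0\}.
\]
The boundary condition produced by LLE turns out to be
\begin{equation}\label{eq:BC}
\gamma\cdot\nabla u=0\quad\text{on }\p M\setminus\Sigma .
\end{equation}
Since $\gamma$ jumps across $\Sigma$, this must be accompanied by a regularity requirement. Let $\mathcal{A}$ be the class of Lipschitz functions on $M$ that are $C^2$ in the interior and $C^1$ on $M\setminus\Sigma$. We define $D$ to be the operator $-\Delta$ on $\Lip(M)$ whose domain consists of all $u\in\mathcal{A}$ that satisfy \eqref{eq:BC} and have $\Delta u\in\Lip(M)$.

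\subsection{Limiting eigenfunctions and the limiting embedding.}
We say that spaces $V_h$ of functions on $X_h$ \textit{converge uniformly} to a finite-dimensional space $V\subset C(M)$ if $\dim V_h=\dim V$ for small $h$ and every $v\in V$ admits $v_h\in V_h$ with $\max_{X_h}|v_h-v|\to0$. Our first result concerns the spectrum and is proved in Section \ref{sec:pT1}.

\begin{theorem}\label{thm:spec}
Suppose that $\creg=o(h^2)$ as $h\to0$.
\begin{enumerate}
\item $D$ has compact resolvent, and its spectrum lies in $\{\Re\lambda\geq0\}$.
\item The eigenvalue $0$ is algebraically simple, with constant eigenfunctions.
\item Let $U\subset\mathbb{C}$ be a bounded open set with no eigenvalue of $D$ on its boundary. For small $h$, the operators $L_h$ and $D$ have the same number of eigenvalues in $U$, counted with algebraic multiplicity. The sums of the corresponding generalized eigenspaces converge uniformly.
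\end{enumerate}
\end{theorem}

Thus the matrix itself selects the regular solutions of \eqref{eq:BC}. They are not the functions found in \cite{Ly}, which on the disc are separable. Indeed, if $u=J_k(\sqrt\lambda\,|x|)\cos(k\theta-\theta_0)$ satisfies \eqref{eq:BC}, then by analyticity both $\p_1u\pm\p_2u$ vanish on the whole circle, which is impossible for $k\geq1$ and $\lambda\neq0$. The next statement, proved in Section \ref{sec:ellipse}, shows that the influence of the grid can be arbitrarily large.

\begin{cor}\label{cor:ellipse}
Let $M$ be an ellipse with semi-axes $1$ and $b\leq\frac12$. Call an eigenvalue of $D$ odd if it has an eigenfunction that is odd across the minor axis.
\begin{enumerate}
\item If the major axis is parallel to $e_1+e_2$, there is an odd eigenvalue in $(0,\frac{\pi^2}{4}(1+b^2)]$. It is smaller than every positive Neumann eigenvalue of $M$.
\item If the major axis is parallel to $e_1$, every odd eigenvalue satisfies $|\lambda|\geq\pi^2/(54b^2)$.
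\end{enumerate}
\end{cor}

The embedding is built from singular vectors of $L_h$, and these behave differently. Let $d=2$ and identify $\mathbb{R}^2$ with $\mathbb{C}$. Then $\Sigma$ consists of four points $p_1,\dots,p_4$, which we call \textit{poles}. Let $w$ be a Riemann map of $M$ onto the unit disc, and let $Q(w)=q\prod_j(w-w(p_j))$. We choose the unimodular constant $q$ so that $\ii w^{-2}Q(w)>0$ on the arc of $\p M$ where $\nu_1,\nu_2>0$. Define the four-dimensional real space
\begin{equation}\label{eq:H}
\cH=\left\{a_0+\Re\int\frac{a+a_1w(z)+\bar a\,w(z)^2}{\sqrt{Q(w(z))}}\,dz\;:\;a_0,a_1\in\mathbb{R},\ a\in\mathbb{C}\right\}.
\end{equation}
Our second result is proved in Section \ref{sec:pT2}.

\begin{theorem}\label{thm:embed}
Let $d=2$ and $\creg=O(h^3)$, and let $0=\sigma_1\leq\sigma_2\leq\cdots$ be the singular values of $L_h$. There are constants $c,C>0$ such that, for small $h$,
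\[
\sigma_4\leq\frac{C}{\sqrt{\log(1/h)}}\qquad\text{and}\qquad\sigma_5\geq c .
\]
The span of the lowest four eigenvectors of $(I-W)^T(I-W)$ converges uniformly to $\cH$.
\end{theorem}

So four singular values tend to zero although only one eigenvalue does, and the embedding is made of singular solutions that Theorem \ref{thm:spec} discards. Every nonconstant element of $\cH$ has a square-root singularity at two or more poles. In particular, LLE does not recover the linear coordinates of this flat data set. On the unit disc we may take $w=z$ and $Q=1-z^4$. Up to affine maps, the embedding into $\mathbb{R}^3$ then converges to
\[
z\longmapsto\left(\Re\int_0^z\frac{1+\zeta^2}{\sqrt{1-\zeta^4}}\,d\zeta,\ \ \Im\int_0^z\frac{1-\zeta^2}{\sqrt{1-\zeta^4}}\,d\zeta,\ \ \Re\arcsin z^2\right).
\]
The image lies in a tetrahedron whose vertices are the images of the poles. The embedding into $\mathbb{R}^2$ is a projection of the one into $\mathbb{R}^3$.

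The closest results on boundary conditions like \eqref{eq:BC} come from probability. The exponent $\frac12$ at a pole is an instance of the wedge exponent of Varadhan and Williams \cite{VW}, whose homogeneous functions are the model for our barriers. Dub\'edat \cite{Du} and Kager \cite{Ka} obtained obliquely reflected Brownian motion in wedges from lattice walks designed for that purpose. Burdzy, Chen, Marshall and Ramanan \cite{BCMR} constructed it for measurable reflection fields in simply connected planar domains by conformal mapping. Here the field has to be extracted from an irregular lattice boundary, and in higher dimensions conformal maps are not available. We rely instead on a gradient estimate that exploits the fact that $\gamma$ is the gradient of a convex function of $\nu$.

Our results make no claim about the supercritical regime. They also do not cover larger bounded neighborhoods, for which $W$ can have negative entries.

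\subsection{Outline.}
In Section \ref{sec:matrix} we compute $W$ and show that only one kind of boundary row affects the limiting spectrum. In Section \ref{sec:body} we establish the gradient estimate and prove Theorem \ref{thm:spec} and Corollary \ref{cor:ellipse}. In Section \ref{sec:plane} we study the lattice near the poles and prove Theorem \ref{thm:embed}. Throughout, $h$ is small, $c$ and $C$ are positive constants independent of $h$, an unlabelled norm is the supremum norm, and $r(x)=\dist(x,\Sigma)$.

\section{Construction and Properties of the LLE Matrix on a Grid}\label{sec:matrix}

We use the definition of $W$ in \cite[Sec.~2]{Ly}. For a site $x\in X_h$, let $G_x$ be the matrix with columns $y-x$, where $y$ runs over the neighbors of $x$. The nonzero entries in row $x$ of $W$ are obtained by solving $(G_x^TG_x+\creg I)z=\one$ and normalizing $z$ to have sum one.

Call the $i$th axis \textit{full}, \textit{half} or \textit{empty} at $x$ if two, one or none of the points $x\pm he_i$ lie in $M$. The matrix $G_x^TG_x$ is block diagonal. A full axis contributes a block that annihilates $(1,1)^T$, and a half axis contributes the entry $h^2$. The corresponding entries of $z$ are $1/\creg$ and $1/(\creg+h^2)$. If $x$ has $m$ full axes and $k$ half axes, the neighbors on these axes therefore receive the weights
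\[
\frac{1}{2m+\eta k}\quad\text{and}\quad\frac{\eta}{2m+\eta k},\qquad\text{where }\eta=\frac{\creg}{\creg+h^2}\to0 .
\]
In particular, $W$ is the transition matrix of a random walk on $X_h$.

A site is \textit{interior} if $m=d$. The remaining sites form the set $\cB$, which we divide into the \textit{corners} $\cC$, where $m=0$, and the \textit{terrace sites} $\cT$, where $0<m<d$. On a half axis, let $s_i=\pm1$ be the sign for which $x+hs_ie_i\notin M$, and put $s_i=0$ on the other axes. With $\p_{i,h}^2$ denoting the centered second difference quotient,
\begin{equation}\label{eq:L}
L_h\phi(x)=-\frac{2d}{2m+\eta k}\sum_{i\text{ full}}\p_{i,h}^2\phi(x)+\beta(x)\sum_{i\text{ half}}\frac{\phi(x)-\phi(x-hs_ie_i)}{h},\qquad\beta=\frac{2d\eta\,\one_{\cB}}{(2m+\eta k)h}.
\end{equation}
Here $\beta=2d/(kh)$ at corners, while $\beta\leq d\eta/h$ at terrace sites. For smooth $\phi$ we obtain
\begin{equation}\label{eq:Taylor}
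L_h\phi=-\frac{2d}{2m+\eta k}\sum_{i\text{ full}}\p_i^2\phi+\beta\,s\cdot\nabla\phi+O_\phi(h+h\beta).
\end{equation}

Fix a smooth function $\rho$ on $\mathbb{R}^d$ with $M=\{\rho\leq0\}$, negative inside $M$, that equals $t^2-t$ near $\p M$, where $t$ is the signed distance to $\p M$, positive inside. Then $\nabla\rho=\nu$ on $\p M$, and $\nabla^2\rho$ is positive definite nearby. We extend $\nu$ to a collar of $\p M$ as $-\nabla t$.

\begin{lemma}\label{lem:sites}
Let $x\in\cB$. Then $|\rho(x)|\leq Ch$, and $s_i\p_i\rho\geq|\p_i\rho|-Ch$ for every axis that is not full. At least one such axis has $|\p_i\rho|\geq d^{-1/2}-Ch$. In particular, $k\geq1$ and $s\cdot\nu\geq\frac12d^{-1/2}$.
\end{lemma}

This explains \eqref{eq:BC}. At a terrace site, LLE puts almost all of the weight on the full axes, and the walk has almost no drift. At a corner away from $\Sigma$, the lemma gives $s=\gamma$, so the walk is pushed along a diagonal of the grid whatever the slope of the boundary.

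\begin{proof}[Proof of Lemma \ref{lem:sites}]
If $x\pm he_i\notin M$, then $0<\rho(x)\pm h\p_i\rho(x)+Ch^2$. Since $\rho(x)\leq0$, the first two claims follow. Let $j$ maximize $|\p_j\rho(x)|$, so that $|\p_j\rho|\geq d^{-1/2}-Ch$. If axis $j$ is full, then $\rho+h|\p_j\rho|\leq Ch^2$, and hence $|\p_i\rho|\geq|\p_j\rho|-Ch$ for any axis $i$ that is not full.
\end{proof}

To control the sites near $\Sigma$, we use the following family of barriers.

\begin{lemma}\label{lem:barrier}
There are $\alpha\in(0,1)$ and functions $\Psi_\delta\in C(M)$, defined for small $\delta\geq0$, smooth on $M$ if $\delta>0$ and on $M\setminus\Sigma$ if $\delta=0$, such that
\[
|\Psi_\delta|\leq C,\qquad\Delta\Psi_\delta\geq-C,\qquad s\cdot\nabla\Psi_\delta\leq C-c\,(r+\delta)^{\alpha-1}.
\]
The last inequality holds in a fixed collar of $\p M$ for all vectors $s$ with $|s|\leq\sqrt d$ and $s\cdot\nu\geq\frac12d^{-1/2}$. The constants do not depend on $\delta$.
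\end{lemma}

\begin{proof}
The Gauss map is a diffeomorphism, so $\Sigma_i=\{\nu_i=0\}$ is a smooth hypersurface of $\p M$. Near $\Sigma_i$, let $y$ be the signed distance to $\Sigma_i$ within $\p M$, extended to be constant along normals. Then $\nabla t$ and $\nabla y$ are orthonormal on $\Sigma_i$. Set $\zeta=t+\delta+\ii y$ and $\Phi_i=\Re\zeta^\alpha+\kappa|\zeta|^\alpha$. As $|\arg\zeta|\leq\pi/2$,
\[
\nabla\Phi_i=\alpha|\zeta|^{\alpha-1}\big(-\nu+O(1-\alpha+\kappa)\big),\qquad\Delta\Phi_i=|\zeta|^{\alpha-2}\big(\kappa\alpha^2+O(|\zeta|)\big).
\]
Fix $1-\alpha$ and $\kappa$ small and positive. For small $|\zeta|$ we then have $s\cdot\nabla\Phi_i\leq-c|\zeta|^{\alpha-1}$ and $\Delta\Phi_i\geq0$. Take $\Psi_\delta=\sum_i\chi_i\Phi_i$, where $\chi_i\geq0$ is a fixed cutoff with small support that equals $1$ near $\Sigma_i$.
\end{proof}

The resolvent $R_h=(1+L_h)^{-1}$ has nonnegative entries and fixes constants, so $\|R_h\|=1$. For a family of nonnegative functions $g=g_h$ on $X_h$, write
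\[
[g]=\limsup_{h\to0}\|R_hg_h\|.
\]
Since $R_hL_h=1-R_h$,
\begin{equation}\label{eq:compare}
g\leq L_h\phi+g'\quad\text{implies}\quad[g]\leq2\|\phi\|+[g'].
\end{equation}

\begin{prop}\label{prop:occ}
For small $\delta>0$, and with $C$ independent of $\delta$,
\begin{enumerate}
\item $[\beta]\leq C$;
\item $[\one_{\{|\rho|\leq\delta^3\}}]\leq C\delta$, and consequently $[\one_\cB]=0$;
\item $[\beta\one_{\{r\leq\delta\}}]\leq C\delta^{1-\alpha}$;
\item $[\beta\one_{\cT}]=0$.
\end{enumerate}
\end{prop}

In terms of the walk, the boundary takes up a vanishing fraction of the time, and in the limit all of the drift comes from corners away from $\Sigma$.

\begin{proof}[Proof of Proposition \ref{prop:occ}]
(1) By \eqref{eq:Taylor} and Lemma \ref{lem:sites}, $L_h\rho\geq c\beta-C$, and we apply \eqref{eq:compare}. It follows that $[h+h\beta]=0$, so the error in \eqref{eq:Taylor} can be ignored below. It also follows that $\|R_h\one_\cC\|\leq Ch$.

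(2) Let $g$ be smooth. Choose a smooth convex $F$ with $F(0)=0$, $|F'|\leq2\delta$, and $F''\geq1$ on $[-\delta,\delta]$. Using $\phi=-F(g)$ in \eqref{eq:Taylor} and \eqref{eq:compare}, together with (1), gives
\begin{equation}\label{eq:level}
\Big[\one_{\{|g|\leq\delta\}}\sum_{i\text{ full}}(\p_ig)^2\Big]\leq C_g\delta .
\end{equation}
A site with $|\rho|\leq\delta^3$ that is not a corner has a full axis $i$. The sites where $|\p_i\rho|\geq\delta$ contribute at most $C\delta^3/\delta^2$, by \eqref{eq:level} with $g=\rho$ and with $\delta^3$ in place of $\delta$. The sites where $|\p_i\rho|<\delta$ contribute at most $C\delta$, by \eqref{eq:level} with $g=\p_i\rho$, because $\p_i^2\rho\geq c$.

(3) Lemmas \ref{lem:sites} and \ref{lem:barrier} give $L_h(-\Psi_\delta)\geq c\beta(r+\delta)^{\alpha-1}-C(1+\beta)-O_\delta(h+\one_\cB)$. Now use \eqref{eq:compare}, (1) and (2).

(4) Near a site $x\in\cT$ with $r(x)>\delta$, every $|\p_i\rho|$ is at least $c\delta$. An outward step along a full axis has probability at least $1/(2d)$ and raises $\rho$ by at least $c\delta h$. Since $\rho(x)\geq-Ch$, at most $C/\delta$ such steps lead to a corner. Hence $\one_{\cT\cap\{r>\delta\}}\leq C_\delta\sum_{j\leq C/\delta}W^j\one_\cC$. The contraction $W$ commutes with $R_h$, so
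\[
\|R_h(\beta\one_{\cT\cap\{r>\delta\}})\|\leq C_\delta\,\eta h^{-1}\|R_h\one_\cC\|\leq C_\delta\,\eta\to0 .
\]
Combine this with (3) and let $\delta\to0$.
\end{proof}

\section{LLE on a Convex Body}\label{sec:body}

In this section we construct the resolvent of $D$ by smoothing the field $\gamma$, and we show that $R_h$ converges to it in a sense strong enough to control the spectrum.

\subsection{Presentation of the limiting operator.}
We begin with a maximum principle for the class $\mathcal{A}$.

\begin{lemma}\label{lem:max}
There is $\Psi\in C(M)$, smooth off $\Sigma$, with $\Delta\Psi\geq-C$ in $M$ and $\Delta\Psi>0$ in a collar of $\p M$, that has the following property. If $u\in\mathcal{A}$ is real and $\kappa>0$, then $u+\kappa\Psi$ has no local maximum on $\Sigma$, nor at any other boundary point where $\gamma\cdot\nabla u\leq0$.

Consequently, if $\gamma\cdot\nabla u\leq0$ on $\p M\setminus\Sigma$, then $(1-\Delta)u\leq0$ implies $u\leq0$, and $\Delta u\geq0$ implies that $u$ is constant.
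\end{lemma}

\begin{proof}
Take $\Psi=\Psi_0+Ke^{-K\rho}$ with $K$ large. The bounds on $\Delta\Psi$ hold, and $\gamma\cdot\nabla\Psi<0$ on $\p M\setminus\Sigma$. At a boundary maximum off $\Sigma$ the gradient is a nonnegative multiple of $\nu$, which rules out points where $\gamma\cdot\nabla u\leq0$. Along the inward normal from a point of $\Sigma$, the function $\Psi$ increases by at least $ct^\alpha-Ct$, while $u$ is Lipschitz. This rules out $\Sigma$.

If $(1-\Delta)u\leq0$, then $u\leq\Delta u\leq C\kappa$ at the interior maximum of $u+\kappa\Psi$, and we let $\kappa\to0$. If $\Delta u\geq0$, that maximum lies outside the collar. Letting $\kappa\to0$ shows that $u$ attains its maximum in the interior, so $u$ is constant.
\end{proof}

The field $\gamma$ is the gradient of the $\ell^1$ norm at $\nu$, and we smooth it in a way that keeps this structure. For $0<\delta\leq1$, let
\[
\mathcal{N}_\delta(\xi)=\sum_{i=1}^d\big(\xi_i^2+\delta^2|\xi|^2\big)^{1/2},\qquad\gamma_\delta=\nabla\mathcal{N}_\delta(\nu).
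\]
The function $\mathcal{N}_\delta$ is a norm. We have $\gamma_\delta\cdot\nu=\mathcal{N}_\delta(\nu)\geq1$ and $|\gamma_\delta|\leq2d$, and $\gamma_\delta\to\gamma$ smoothly on compact subsets of $\p M\setminus\Sigma$. For real $f\in C^\infty(M)$, the classical theory \cite[Sec.~6.7]{GT} gives a smooth solution of
\begin{equation}\label{eq:smooth}
(1-\Delta)u_\delta=f\ \text{ in }M,\qquad\gamma_\delta\cdot\nabla u_\delta=0\ \text{ on }\p M,
\end{equation}
and $\|u_\delta\|\leq\|f\|$.

\begin{prop}\label{prop:grad}
For every $\kappa>0$ there is $C_\kappa$, independent of $\delta$ and $f$, such that
\begin{equation}\label{eq:grad}
\|\nabla u_\delta\|\leq\kappa\|\nabla f\|+C_\kappa\|f\|.
\end{equation}
\end{prop}

We use Bernstein's method on a tangential gradient, a standard device for oblique problems \cite{Li}. The difficulty is that the derivatives of $\gamma_\delta$ are unbounded as $\delta\to0$. If the gradient is measured with the inverse of the second fundamental form, they enter with a favorable sign.

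\begin{proof}[Proof of Proposition \ref{prop:grad}]
Write $u=u_\delta$. Let $\Pi$ be the projection onto the tangent space of $\p M$, and let $S=d\nu$ be the shape operator. Extend $S^{-1/2}\Pi$ to be constant along normals, and put
\[
A=e^{-K\rho}\big(\chi S^{-1/2}\Pi+(1-\chi)I\big),\qquad P=|A\nabla u|^2,
\]
where $0\leq\chi\leq1$ is supported in a collar and equals $1$ near $\p M$.

On $\p M$ the vector $v=A^TA\nabla u=S^{-1}\Pi\nabla u$ is tangent. Differentiating the boundary condition along $v$ gives
\[
\nabla^2u(\gamma_\delta,v)=-\nabla^2\mathcal{N}_\delta(\nu)(Sv,\nabla u)=-\nabla^2\mathcal{N}_\delta(\nu)(\Pi\nabla u,\Pi\nabla u)\leq0,
\]
since $\nabla^2\mathcal{N}_\delta(\nu)$ is positive semidefinite and annihilates $\nu$. Therefore $\gamma_\delta\cdot\nabla P\leq C|\nabla u|^2-2KP$, with $C$ independent of $K$ and $\delta$. The boundary condition also gives $|\p_\nu u|\leq2d|\Pi\nabla u|$. We may thus fix $K$ so that
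\begin{equation}\label{eq:Pbdry}
|\nabla u|^2\leq CP\quad\text{and}\quad\gamma_\delta\cdot\nabla P\leq-P\qquad\text{on }\p M .
\end{equation}

The matrix $A$ has rank at least $d-1$ everywhere. A symmetric matrix $H$ with $AH=0$ thus has rank at most one, and vanishes if its trace does. By compactness, $|\nabla^2u|\leq C(|A\nabla^2u|+|\Delta u|)$. Using $\Delta u=u-f$, we find
\begin{equation}\label{eq:Pint}
\Delta P\geq|A\nabla^2u|^2-C|\nabla u|\big(|\nabla u|+|\nabla^2u|+|\nabla\Delta u|\big)\geq-C\big(|\nabla u|^2+\|\nabla f\|^2+\|f\|^2\big).
\end{equation}
Moreover, $\Delta(u^2)\geq2|\nabla u|^2-4\|f\|^2$. Consider a maximum point of $P+\Lambda u^2$, where $\Lambda$ is large. If it lies on $\p M$, then $P=0$ there by \eqref{eq:Pbdry}. Otherwise $\Lambda|\nabla u|^2\leq C\|\nabla f\|^2+C\Lambda\|f\|^2$ there. In both cases,
\[
P\leq C\Lambda^{-1}\|\nabla f\|^2+C\Lambda\|f\|^2\quad\text{on }M.
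\]
By \eqref{eq:Pbdry}, a bound of the same form holds for $|\nabla u|^2$ on $\p M$. The final lower bound in \eqref{eq:Pint} also holds for $\Delta|\nabla u|^2$, so maximizing $|\nabla u|^2+\Lambda u^2$ extends the estimate to $M$. Choosing $\Lambda$ large gives \eqref{eq:grad}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:spec}.}\label{sec:pT1}
The theorem will follow from the next statement, in which functions on $X_h$ and on $M$ are compared in the supremum norm over $X_h$.

\begin{prop}\label{prop:conv}
There is a contraction $R$ on $C(M)$ with the following properties.
\begin{enumerate}
\item $R_hf\to Rf$ for every $f\in C(M)$.
\item The restriction of $R$ to $\Lip(M)$ is compact on that space and equals $(1+D)^{-1}$.
\item If $\|f_h\|\leq1$ along a sequence $h\to0$, then a subsequence of $R_hf_h$ converges to a continuous function.
\end{enumerate}
\end{prop}

\begin{proof}
(1) Let $f$ be smooth and real. By \eqref{eq:Taylor} and \eqref{eq:smooth},
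\[
(1+L_h)u_\delta-f=\beta\,s\cdot\nabla u_\delta+O_\delta(h+\one_\cB).
\]
Proposition \ref{prop:grad} bounds $s\cdot\nabla u_\delta$ independently of $\delta$. Fix $\delta'>0$. At a corner with $r>\delta'$, the vector $s$ equals the value of $\gamma$ at the nearest boundary point, so $|s\cdot\nabla u_\delta|\leq C_f|\gamma-\gamma_\delta|+O_\delta(h)$, with the fields evaluated at that point. Proposition \ref{prop:occ} now yields
\[
\limsup_{h\to0}\|u_\delta-R_hf\|\leq C_f\Big((\delta')^{1-\alpha}+\sup_{\p M\cap\{r\geq\delta'/2\}}|\gamma-\gamma_\delta|\Big).
\]
As $\delta'$ is arbitrary, the left side tends to zero with $\delta$. Since $X_h$ becomes dense in $M$, the functions $u_\delta$ are Cauchy in $C(M)$. Call their limit $Rf$. Then $R_hf\to Rf$, and this extends to $C(M)$ by linearity and density because $\|R_h\|=1$.

(2) A Lipschitz function is a uniform limit of smooth functions with no larger Lipschitz constant. Thus \eqref{eq:grad} holds for $Rf$ whenever $f\in\Lip(M)$. Local Schauder estimates, in the interior and near $\p M\setminus\Sigma$, show that $Rf$ belongs to $\mathcal{A}$ and satisfies \eqref{eq:BC} and $(1-\Delta)Rf=f$. This solution is unique by Lemma \ref{lem:max}, so $R=(1+D)^{-1}$ on $\Lip(M)$. A bounded sequence in $\Lip(M)$ has a uniformly convergent subsequence. Since $\kappa$ in \eqref{eq:grad} is arbitrary, the image of this subsequence is Cauchy in $\Lip(M)$.

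(3) By Proposition \ref{prop:occ}(2) and a diagonal argument, we may assume that the $f_h$ are supported in a fixed compact set $F$ in the interior of $M$. Both $u_h=R_hf_h$ and $L_hu_h$ are bounded. By the interior estimates for the difference Laplacian, the first difference quotients of $u_h$ are locally bounded in the interior. Away from $F$, so are all higher ones. Let $\chi$ be smooth, compactly supported in the interior, and equal to $1$ near $F$. Along a subsequence, both $\chi u_h$ and
\[
g_h=(1+L_h)\big((1-\chi)u_h\big)=\chi L_hu_h-L_h(\chi u_h)
\]
converge to continuous functions. By (1), so does $(1-\chi)u_h=R_hg_h$.
\end{proof}

Using a partition of unity, extend functions on $X_h$ linearly to $C(M)$ so that each value is a convex combination of values at sites within distance $Ch$. Composing $R_h$ with restriction and extension gives a finite-rank operator on $C(M)$ with the same nonzero eigenvalues and multiplicities. By Proposition \ref{prop:conv}, along any sequence $h\to0$ these operators converge strongly to $R$ and are collectively compact. In particular, $R$ is compact on $C(M)$.

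We now apply Anselone's theorem \cite[Ch.~4]{An}, which was used for graph Laplacians in \cite{vLBB}. For such a sequence, every closed subset of the resolvent set of $R$ eventually lies in the resolvent sets of the approximations. Moreover, the Riesz projections around a nonzero eigenvalue of $R$ converge strongly and eventually have the same rank as their limit.

The Riesz projections of $R$ on $C(M)$ and on $\Lip(M)$ agree on the dense subspace $\Lip(M)$ and have finite rank, so their ranges coincide. The substitution $\lambda\mapsto(1+\lambda)^{-1}$ now gives part (3) of Theorem \ref{thm:spec}. Since $\|W\|=1$, the eigenvalues of $L_h$ have nonnegative real part, which together with Proposition \ref{prop:conv}(2) gives part (1). Finally, Lemma \ref{lem:max} shows that $Du=0$ has only constant solutions and that $Du=1$ has none. This proves part (2). \qed

\subsection{Proof of Corollary \ref{cor:ellipse}.}\label{sec:ellipse}
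Write the ellipse as $y_1^2+y_2^2/b^2\leq1$, and let $M'=M\cap\{y_1\geq0\}$. In both positions, $R$ preserves the functions that are odd in $y_1$. The proof of Lemma \ref{lem:max} gives a comparison principle on $M'$: if $(1-\Delta)u\leq0$ in $M'$, $u\leq0$ on the minor axis, and $\gamma\cdot\nabla u\leq0$ on the curved part of the boundary, then $u\leq0$ in $M'$. In particular, $R$ preserves the cone of odd functions that are nonnegative on $M'$.

(1) In the coordinates $y$, the field $\gamma$ is parallel to the minor axis except where $|y_1|>(1+b^2)^{-1/2}$, and there it points outward along the major axis. Let $\mu=\frac\pi2\sqrt{1+b^2}$ and $\phi=\sin(\mu y_1)$. On $M'$ we have $\phi\geq0$, and $\gamma\cdot\nabla\phi\leq0$ on the curved boundary. Hence $R\phi\geq\phi/(1+\mu^2)$ on $M'$, and the spectral radius of $R$ on odd functions is at least $1/(1+\mu^2)$. By the Krein--Rutman theorem this radius is an eigenvalue, so $D$ has an odd eigenvalue in $(0,\mu^2]$. Here $\mu^2<3.1$. Stretching $M$ onto the unit disc does not increase Rayleigh quotients, so the positive Neumann eigenvalues of $M$ are at least the first one of the disc, which exceeds $3.3$.

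(2) Let $\mu=\pi/(6b)$ and $\phi=e^{\mu y_1/\sqrt3}\cos(\mu y_2)>0$. Then $-\Delta\phi=\frac23\mu^2\phi$, and on the curved boundary of $M'$ we have $\gamma\cdot\nabla\phi=\mu\phi\,(3^{-1/2}-\tan\mu|y_2|)\geq0$. If $f$ is odd and $|f|\leq\phi$ on $M'$, it follows that $|Rf|\leq\phi/(1+\frac23\mu^2)$ there. Every odd eigenvalue therefore has $|1+\lambda|\geq1+\frac23\mu^2$, and so $|\lambda|\geq\pi^2/(54b^2)$. \qed

\section{LLE in the Plane}\label{sec:plane}

In this section $d=2$ and $\eta\leq Ch$, so $\beta$ is bounded on $\cT$. All functions are real, and $\|f\|_2^2=h^2\sum_{X_h}f^2$. We first show that any function with a small residual $\|L_hu\|_2$ is close to $\cH$. We then produce a four-dimensional space of such functions. Since $X_h$ is connected for small $h$, the operator $L_h$ obeys the maximum principle on every proper subset of $X_h$.

\subsection{Presentation of the singular solutions.}

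\begin{lemma}\label{lem:H}
Every $H\in\cH$ is harmonic, is $\frac12$-H\"older on $M$, is smooth on $M\setminus\Sigma$, and satisfies \eqref{eq:BC}. Evaluation at the poles is an isomorphism $\cH\to\mathbb{R}^4$. For a basis $H_1,\dots,H_4$ we have $\sum_j|\nabla H_j|^2\geq c$.
\end{lemma}

\begin{proof}
The Riemann map is a diffeomorphism up to the boundary, which gives the regularity. On the unit circle, $w^{-2}Q(w)$ is a constant multiple of a real function that changes sign at each $w(p_j)$. Viewed as a complex number, $\gamma$ has $\gamma^2=2\ii\sgn(\nu_1\nu_2)$. Our choice of $q$ therefore makes $\gamma^2w^2/Q$ negative on all four arcs. Let $F'$ be the integrand in \eqref{eq:H}. Since $a/w+a_1+\bar aw$ is real on the circle, $(\gamma F')^2\leq0$, and so $\gamma\cdot\nabla H=\Re(\gamma F')=0$. By Hopf's lemma, $H$ attains its extrema at poles. Evaluation is thus injective, and hence bijective. The last claim holds because the numerators $w$ and $1+w^2$ have no common zero.
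\end{proof}

By \eqref{eq:Taylor} and Lemma \ref{lem:sites}, any $\phi$ that is smooth off $\Sigma$ and satisfies \eqref{eq:BC} has
\begin{equation}\label{eq:consistent}
L_h\phi=-\Delta\phi+O_{\phi,\delta}(h+\one_\cB)\quad\text{on }\{r>\delta\}.
\end{equation}
Near the poles we use two further barriers. All constructions are described at the top pole $p$, where $\nu=e_2$, and are repeated at the other three.

\begin{lemma}\label{lem:pole}
There are $K\geq3$, $r_0>0$, and functions $\psi\asymp r^{1/8}$ and $\tilde\psi\asymp r^{1/2}$ on $\{r\leq2r_0\}$, smooth where $r>0$, such that
\[
L_h\psi\geq c\big(r^{-15/8}+\beta r^{-7/8}\big)\ \text{ for }Kh\leq r\leq r_0,\qquad L_h\tilde\psi\geq0\ \text{ for }\sqrt h\leq r\leq r_0 .
\]
\end{lemma}

\begin{proof}
Place $p$ at the origin, and put $\zeta=-x_2+\ii x_1$ and $e=r+h/r$. A site in $\cB$ near $p$ has $|x_2|\leq C(r^2+h)$, so $|\arg\zeta|=\frac\pi2+O(e)$. If $e$ is small, Lemma \ref{lem:sites} shows that it is either a terrace site with full horizontal axis or a corner with $s=(\sgn x_1,1)$. Taylor expansion in \eqref{eq:L} gives, for $0<a<1$,
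\[
\begin{array}{l|l|l}
&L_h\Re\zeta^a&L_h(-r^a)\\[2pt]\hline
\text{interior}&O(r^{a-2}e)&r^{a-2}\big(a^2+O(e)\big)\\[2pt]
\text{terrace}&r^{a-2}\big(2a(1-a)\cos\frac{\pi a}2+O(e)\big)&O(r^{a-2})\\[2pt]
\text{corner}&h^{-1}r^{a-1}\big(2a(\cos\frac{\pi a}2-\sin\frac{\pi a}2)+O(e)\big)&O(h^{-1}r^{a-1}).
\end{array}
\]
Take
\[
\psi=\Re\zeta^{1/8}-\kappa r^{1/8},\qquad\tilde\psi=\Re\zeta^{1/2}-\Re\zeta^{3/4}-\kappa r^{3/4},
\]
choosing first $\kappa>0$ small, and then $K$ large and $r_0$ small. The bound for $\psi$ follows from the table. If $r\geq\sqrt h$, then $e\leq2r$. In the three cases, $L_h\tilde\psi$ is then bounded below by $cr^{-5/4}-Cr^{-1/2}$, by $cr^{-3/2}-Cr^{-5/4}$, and by $h^{-1}(cr^{-1/4}-Cr^{1/2})$. All three are positive for small $r$.
\end{proof}

Fix a large $K$ for which Lemma \ref{lem:pole} holds, and let $Z=X_h\cap\{r\leq Kh\}$. For a function $f$ on $X_h\setminus Z$, let $\cG f$ be the solution of $L_hu=f$ on $X_h\setminus Z$ with $u=0$ on $Z$.

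\begin{prop}\label{prop:ABP}
We have $\|\cG f\|\leq C\|f\|_2$.
\end{prop}

This is an estimate of Aleksandrov--Bakelman--Pucci type, and we adapt the contact set argument used for difference operators in \cite{KT}. That argument does not reach the terrace sites, where the walk is almost one-dimensional. We therefore prove a stronger, weighted estimate at the other sites, and use the weight to pay for moving sources off the terraces.

\begin{proof}[Proof of Proposition \ref{prop:ABP}]
We may assume $f\geq0$, and we treat three cases.

\textbf{Case 1: $f=1$.} Let $\tau=\cG1$. Comparison with $\psi$ gives $\tau\leq C(1+\|\tau\|)r^{1/8}$ on $\{r\leq r_0\}$. Fix $\delta>0$, independent of $h$, so that $\tau\leq\frac12(1+\|\tau\|)$ on $\{r\leq\delta\}$. The function $-\sum H_j^2$ satisfies \eqref{eq:BC}, and $L_hR_h\one_\cB=\one_\cB-o(1)$ by Proposition \ref{prop:occ}(2). By \eqref{eq:consistent} and Lemma \ref{lem:H}, the bounded function $\phi=-\sum H_j^2+CR_h\one_\cB$ has $L_h\phi\geq c$ on $\{r>\delta\}$ if $C$ is large. The maximum principle gives $\|\tau\|\leq\frac12(1+\|\tau\|)+C$, so $\|\tau\|\leq C$.

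\textbf{Case 2: $f=0$ on $\cT$.} We claim that
\begin{equation}\label{eq:weighted}
\|\cG f\|\leq C\|r^{7/8}f\|_2 .
\end{equation}
Multiply $\psi$ by a cutoff near the poles, and add a large multiple of $\rho$ and then a larger multiple of $\tau$. This produces a bounded function $\Xi$ with
\begin{equation}\label{eq:Xi}
L_h\Xi\geq c\big(r^{-15/8}+\beta r^{-7/8}\big)\quad\text{on }X_h\setminus Z .
\end{equation}
Let $\Theta$ be a holomorphic primitive of $\prod_j(z-p_j)^{-7/8}$ in $M$. It is continuous on $M$, with $|\Theta'|\asymp r^{-7/8}$ and $|\Theta''|\leq Cr^{-15/8}$. For $\xi$ in a small fixed disc $\{|\xi|\leq c_0\}\subset\mathbb{C}$, the functions $\Xi_\xi=\Xi+\Re(\xi\Theta)$ therefore satisfy \eqref{eq:Xi} with a smaller constant, and $\|\Xi_\xi\|\leq C_0$.

Scale $f$ so that $u=\cG f$ has maximum $3C_0$. Let $E_x$ be the set of $\xi$ in the disc for which $v_\xi=u-\Xi_\xi$ is maximal at the site $x$. These sets cover the disc. If $\xi\in E_x$, then $x\notin Z$ and $f(x)\geq L_h\Xi_\xi(x)>0$, so $x\notin\cT$. It suffices to prove the area bound
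\begin{equation}\label{eq:area}
|E_x|\leq Ch^2r(x)^{7/4}f(x)^2,
\end{equation}
since summing over $x$ then gives $\|r^{7/8}f\|_2\geq c$.

At a corner, $f(x)\geq ch^{-1}r^{-7/8}$, and \eqref{eq:area} follows from $|E_x|\leq\pi c_0^2$. At an interior site, the four numbers $v_\xi(x)-v_\xi(x\pm he_i)$ are nonnegative and have sum at most $h^2f(x)$. For $\xi,\xi'\in E_x$ we obtain
\[
\big|\Re\big((\xi-\xi')(\Theta(x+he_i)-\Theta(x))\big)\big|\leq h^2f(x),\qquad i=1,2.
\]
The two increments of $\Theta$ are $h\Theta'(x)(1+O(1/K))$ and $h\Theta'(x)(\ii+O(1/K))$. Hence $|\xi-\xi'|\leq Chr^{7/8}f(x)$, which proves \eqref{eq:area}.

\textbf{Case 3: $f$ is supported in $\cT$.} By symmetry, suppose that $f$ is supported on terrace sites whose upper neighbor is missing. At these sites $\p_2\rho\geq2^{-1/2}-Ch$, by Lemma \ref{lem:sites}. Divide those outside $Z$ into maximal horizontal runs, and let $T$ be a run of $\ell$ sites. Above $T$, the boundary is the graph of a uniformly concave function that varies by at most $h$. Its slope is comparable to the horizontal distance from $p$, so
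\begin{equation}\label{eq:length}
h\ell^2\leq C\qquad\text{and}\qquad\ell\,r\leq C\ \text{ on }T .
\end{equation}

Number the columns of $T$ from $1$ to $\ell$. Let $b$ solve $-\p_{1,h}^2b=f$ in these columns and vanish in all others. With $\mu=h\sum_Tf$, we have
\[
\mu^2\leq\ell\|f\one_T\|_2^2,\qquad0\leq b\leq\ell h\mu,\qquad\sum|\p_{1,h}^2b|=2\mu/h,
\]
and $b\leq h\mu$ in columns $1$ and $\ell$. Fix a smooth nonincreasing $\chi$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Define $v_T=b\,\chi(j/\ell^{3/4})$ in the $j$th row below $T$ for $j\geq0$, and $v_T=0$ in higher rows. By \eqref{eq:L}, $L_hv_T\geq f$ on $T$.

The sites beneath $T$ in the support of $L_hv_T$ are interior. At sites outside $\cT$, the horizontal and vertical second differences give
\[
\|\one_{X_h\setminus\cT}L_hv_T\|_2^2\leq C\ell^{3/4}\mu^2+Ch^2\ell^{7/4}\Big(\frac{\ell h\mu}{h^2\ell^{3/2}}\Big)^2\leq C\ell^{7/4}\|f\one_T\|_2^2 .
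\]
By \eqref{eq:length}, $r\leq C/\ell$ on the support of $L_hv_T$, so the weight in \eqref{eq:weighted} cancels the factor $\ell^{7/4}$.

It remains to consider a terrace site outside $T\cup Z$ at which $L_hv_T\neq0$. It lies in column $0$ or $\ell+1$, and its vertical axis is full because $T$ is maximal. By Lemma \ref{lem:sites}, both $|\p_1\rho|$ and $\p_2\rho$ are then close to $2^{-1/2}$, so $r\geq c$ and $\ell\leq C$. Its horizontal neighbor has weight at most $\eta\leq Ch$, and therefore $|L_hv_T|\leq C\mu\leq C\|f\|_2$ at this site.

Let $v=\sum_Tv_T\geq0$. Each column meets at most three of the supports of the $L_hv_T$. Thus $L_hv\geq f-g-C\|f\|_2$ on $X_h\setminus Z$, where $g\geq0$ vanishes on $\cT$ and $\|r^{7/8}g\|_2\leq C\|f\|_2$. Also $\|v\|\leq\max_Th\ell^{3/2}\|f\|_2\leq C\|f\|_2$. The maximum principle gives $\cG f\leq v+\cG g+C\|f\|_2\,\tau$, and Cases 1 and 2 complete the proof.
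\end{proof}

\subsection{Proof of Theorem \ref{thm:embed}.}\label{sec:pT2}
We can now describe all approximate null vectors of $L_h$.

\begin{prop}\label{prop:null}
If $\|u_h\|\leq1$ and $\|L_hu_h\|_2\to0$ along a sequence $h\to0$, then there are $H_h\in\cH$ with $\|u_h-H_h\|\to0$.
\end{prop}

\begin{proof}
Let $z$ be a site of the highest row of $X_h$ that is closest to the top pole $p$. This row lies within $2h$ of the tangent line at $p$, and the chord of $M$ containing it meets the normal through $p$. Hence $|z-p|\leq3h$. From any site within $Kh$ of $p$, the walk can reach $z$ by moving horizontally to the column of $z$ and then upward. Each horizontal step is along a full axis or starts at a corner, and each upward step starts at an interior site. All of these steps have probability at least $\frac14$, and their number is bounded by a constant $n_0$.

Let $\omega$ be the maximum of $|u_h-u_h(z)|$ over the sites within $Kh$ of $p$. By Proposition \ref{prop:ABP}, $\cG L_hu_h\to0$ uniformly. Comparing $u_h-\cG L_hu_h$ with $\psi$ gives
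\begin{equation}\label{eq:Holder}
|u_h-u_h(z)|\leq\omega+Cr^{1/8}+o(1)\quad\text{within distance }r_0\text{ of }p .
\end{equation}
Start the walk at a site where $\omega$ is attained, and run it for $n_0$ steps, stopping if it reaches $z$. Since $\|(I-W)u_h\|\leq h\|L_hu_h\|_2$, the bound \eqref{eq:Holder} gives $\omega\leq(1-4^{-n_0})\omega+o(1)$. Thus $\omega\to0$.

Let $H_h\in\cH$ take the value $u_h(z)$ at $p$, and the analogous values at the other poles. These functions stay bounded in $\cH$. For fixed small $\delta$, we have $|u_h-H_h|\leq C\delta^{1/8}+o(1)$ on $\{r\leq\delta\}$. Put $f=\one_{\{r>\delta\}}L_h(u_h-H_h)$. Then $\|f\|_2\to0$ by \eqref{eq:consistent}, because $\cB$ has $O(1/h)$ sites. The maximum principle for $u_h-H_h-\cG f$ and Proposition \ref{prop:ABP} yield $\|u_h-H_h\|\leq C\delta^{1/8}+o(1)$. Let $\delta\to0$.
\end{proof}

To show that the singular solutions do occur, let $U$ be the set of sites within distance $r_0$ of $p$. Let $\cG_Uf$ solve $L_hu=f$ in $U$ with $u=0$ outside $U$.

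\begin{prop}\label{prop:log}
There is a nonzero $f$ supported in $U$ with $\|\cG_Uf\|\geq c\sqrt{\log(1/h)}\,\|f\|_2$.
\end{prop}

The reason is that the terraces near a pole are long. The walk lingers on them, while the norm $\|\cdot\|_2$ gives them little weight.

\begin{proof}[Proof of Proposition \ref{prop:log}]
Let $r_h=(\kappa h\log(1/h))^{1/2}$ and $N=r_h/h$, where $\kappa>0$ is a small constant. Let $f$ be the indicator of the terrace sites with $|x-p|<r_h$. There is at most one in each column, so $\|f\|_2\leq C(hr_h)^{1/2}$.

Start the walk within $\kappa r_h$ of $p$, and let $\theta$ be the first time at which $|x-p|\geq r_h$. Denote by $n_I$, $n_T$ and $n_C$ the expected numbers of visits before $\theta$ to interior sites, terrace sites and corners. We claim that
\begin{equation}\label{eq:claim}
n_T\geq N^2/2 .
\end{equation}
In proving this we may assume $n_T\leq N^2$. The constants below do not depend on $\kappa$, provided $h$ is small in terms of $\kappa$.

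We first bound $n_C$. Let $x$ be a corner with $|x-p|<r_h$, say with $x+he_1\notin M$, and let $y=x-he_2$. The boundary has slope $O(r_h)$ within $2r_h$ of $p$. For $\ell=\lfloor c/r_h\rfloor\leq N$, the points $y+jhe_1$ with $|j|\leq\ell+1$ therefore lie in $M$. By convexity, those with $1\leq j\leq\ell$ are terrace sites. The site $y$ is interior, and so are all sites of the box $\{y+jhe_1-j'he_2:|j|\leq\ell,\ 1\leq j'\leq\ell\}$.

Each visit to $x$ begins a \textit{trial}, in which the walk is to step down twice, move within the box until it returns to the row of $y$, and then move on the terrace sites $1\leq j\leq\ell$. The trial ends as soon as the walk does anything else. The first two steps have probability at least $\frac18$. In the box the walk is simple. By the classical half-plane estimate (gambler's ruin and the invariance principle; see \cite[Secs.~5.1 and 8.1]{LL}), it lands at some $j\in[J,2J)$ with probability at least $c/J$, for $1\leq J\leq\ell/4$. On the terrace it performs a one-dimensional simple walk and leaves downward with probability at most $\eta$ per step. Since $\eta\ell^2\to0$, its expected stay is at least $\frac12j(\ell+1-j)$, and it is at most $\ell^2$. Summing over dyadic $J$, a trial makes at least $c\ell\log\ell$ terrace visits on average.

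A trial visits no corner after its start, so the trials are disjoint in time and at most one is in progress at time $\theta$. The strong Markov property gives $c\,n_C\,\ell\log\ell\leq n_T+\ell^2\leq2N^2$. Hence
\begin{equation}\label{eq:nC}
n_C\leq\frac{CN^2r_h}{\log(1/h)}=C\kappa N .
\end{equation}

Let $Y\geq0$ be the depth below $p$ in units of $h$. The expected increment of $Y$ is zero at interior sites, at most $\eta$ at terrace sites, and at most $1$ at corners. As $\eta N\to0$, we obtain $\mathbb{E}Y_\theta\leq\kappa N+\eta N^2+n_C\leq C\kappa N$. The expected increment of $Y^2$ is $\frac12$ at interior sites and is nonnegative elsewhere. Thus $n_I\leq2\mathbb{E}Y_\theta^2\leq4N\,\mathbb{E}Y_\theta\leq C\kappa N^2$. Finally, the expected increment of $|x-p|^2/h^2$ at the three kinds of site is at most $1$, $1+2N\eta$ and $3N$. Therefore
\[
N^2\leq\kappa^2N^2+n_I+(1+2N\eta)n_T+3Nn_C\leq(1+o(1))\,n_T+C\kappa N^2 .
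\]
Fixing $\kappa$ small proves \eqref{eq:claim}.

For small $h$ we have $\kappa r_h\geq\sqrt h$. By comparison with $\tilde\psi$, the probability that after time $\theta$ the walk leaves $U$ before returning to within $\kappa r_h$ of $p$ is at most $Cr_h^{1/2}$. The expected number of times that \eqref{eq:claim} applies before the walk leaves $U$ is thus at least $cr_h^{-1/2}$. Now $\cG_Uf$ is $h^2/4$ times the expected sum of $f$ along the walk before it leaves $U$. We conclude that
\[
\|\cG_Uf\|\geq ch^2N^2r_h^{-1/2}=cr_h^{3/2}\geq c\,r_hh^{-1/2}\|f\|_2,
\]
which is the stated bound.
\end{proof}

Let $f_1,\dots,f_4$ be the functions given by Proposition \ref{prop:log} at the four poles, with supports in the disjoint sets $U_1,\dots,U_4$. Since $L_h$ is a square matrix, the preimage $V$ of their span has dimension at least four. Let $u\in V$, with $L_hu=\sum a_jf_j$. The maximum principle in $U_j$ gives $\|u-a_j\cG_{U_j}f_j\|\leq\|u\|$. Hence $|a_j|\,\|\cG_{U_j}f_j\|\leq2\|u\|$, and
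\[
\|L_hu\|_2\leq\frac{C\|u\|}{\sqrt{\log(1/h)}} .
\]
By Proposition \ref{prop:null}, $u$ is within $o(\|u\|)$ of $\cH$, uniformly over $V$. The norms $\|\cdot\|$ and $\|\cdot\|_2$ are equivalent on $\cH$, uniformly for small $h$, so $\|u\|\leq C\|u\|_2$ on $V$. The min-max principle now gives the bound on $\sigma_4$.

For the same reason, any sequence with $\|u_h\|_2=1$ and $\|L_hu_h\|_2\to0$ is uniformly bounded and approaches $\cH$ in the supremum norm, as one sees by applying Proposition \ref{prop:null} to $u_h/\|u_h\|$. If $\sigma_5$ tended to zero along a sequence, we could choose such $u_h$ orthogonal to the restriction of $\cH$ to $X_h$, a contradiction. So $\sigma_5\geq c$.

Finally, orthonormal right singular vectors for $\sigma_1,\dots,\sigma_4$ are uniformly close to four elements of $\cH$. These are asymptotically orthonormal and therefore form a basis of $\cH$. This proves the uniform convergence of the spans and completes the proof of Theorem \ref{thm:embed}. \qed

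\end{document}
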